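\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pk}{\mathcal{P}_k}
\newcommand{\eps}{\epsilon}
\newcommand{\relu}{\mathsf{ReLU}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\rd}{\mathsf{read}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\iprod}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\title{Approximation Schemes for Sums of ReLUs\\ under Arbitrary Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression with a sum of a constant number of ReLUs, and more generally with a maximum of $k$ affine functions, when the examples come from an arbitrary distribution. For every fixed $k$ we give noise-tolerant algorithms that run in time polynomial in the dimension and in $1/\eps$. To our knowledge, none was known even for two ReLUs with Gaussian label noise. For examples and weights in the unit ball, we learn the target to any accuracy under independent noise, and we reach square loss $O(k^2\opt^{2/(k+1)})+\eps$ under adversarial noise. Without norm bounds, we obtain a $d^{O(k)}$-approximation for the square loss and a polynomial-time approximation scheme for the largest residual. A statistical query lower bound indicates that both the running time and the ratio $d^{O(k)}$ are close to the right ones.

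All of the algorithms rest on one relaxation. The target is the largest root of a polynomial of degree $k$, and $k+1$ inequalities, linear in the coefficients of this polynomial, certify that a prediction is close to a label. The certificate remains sound for polynomials that do not factor. It therefore yields a convex surrogate loss for networks with several neurons.
\end{abstract}

\section{Introduction}

Regression with one ReLU is by now well understood. Diakonikolas, Goel, Karmalkar, Klivans and Soltanolkotabi~\cite{DGKKS20} showed that a convex surrogate loss gives a constant-factor approximation under log-concave marginals, and they asked for approximation schemes for combinations of several activations. The surrogate loss has a second feature: with zero-mean noise, it learns a ReLU in polynomial time under \emph{every} distribution on the unit ball~\cite{KS09,KKSK11}. This feature has not carried over to several neurons. Efficient noise-tolerant algorithms assume a Gaussian or otherwise structured marginal, while the distribution-free kernel methods take time exponential in $1/\eps$~\cite{GKKT17,GK19}.

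We work with the class of \emph{max-affine} functions
\[
\M_k:=\Big\{x\mapsto \max_{i\in[k]}\ (\iprod{w_i,x}+b_i)\ :\ w_i\in\R^d,\ b_i\in\R\Big\}.
\]
A sum of $r$ ReLUs with nonnegative coefficients and arbitrary biases lies in $\M_{2^r}$. So does every convex function computed by a ReLU network with $r$ neurons, of any depth, since such a network has at most $2^r$ activation patterns. Given samples from a distribution $\D$ on $\R^d\times\R$, the learner competes with
\[
\opt:=\inf_{f\in\M_k}\E_{\D}\big[(f(x)-y)^2\big].
\]
Two obstacles are known when the marginal is arbitrary. Fitting a sum of two ReLUs is NP-hard even if a perfect fit exists~\cite{GKMR21}. Constant-factor approximation of the square loss is hard already for one ReLU, even for improper learners, under an average-case assumption~\cite{DKMR22}. These results leave the following question open.

\begin{question}
Can a sum of a constant number of ReLUs be learned from noisy labels in time $\poly(d,1/\eps)$ under every distribution? If so, which approximation guarantees are possible?
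\end{question}

We show that it can, and that the same holds for every convex ReLU network of constant size. Our hypotheses are improper, and all algorithms succeed with probability at least $9/10$. The first result places no bound on the examples or the weights.

\begin{theorem}\label{thm:square}
Let $\D$ be any distribution on $\R^d\times[-1,1]$. There is an algorithm with sample complexity and running time $\poly((d+2)^k,1/\eps)$ that returns a hypothesis with square loss at most $O(k^2(d+2)^k)\cdot\opt+\eps$.
\end{theorem}

In the bounded setting of \cite{KKSK11,GKKT17}, the dimension disappears from both the error and the exponent. Let $\M_k^1$ consist of the functions $\max_{i\in[k]}\iprod{w_i,x}$ with all $\|w_i\|\le1$, and let $\opt^1$ be the least square loss in this class. Biases are handled by adding a coordinate and rescaling.

\begin{theorem}\label{thm:bounded}
Let $k\ge2$, and let $x$ have any distribution on the unit ball.
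\begin{enumerate}
\item[(a)] For arbitrary labels in $[-1,1]$, there is an algorithm running in time $\poly(d)\cdot(k/\eps)^{O(k)}$ that returns a hypothesis with square loss $O(k^2)\cdot(\opt^1)^{2/(k+1)}+\eps$.
\item[(b)] Let $y=f(x)+\xi$, where $f\in\M_k^1$ and $\xi$ is independent of $x$. Assume that $\E[\xi]=0$ and $\E[\xi^{4k}]\le M^{4k}$ for a given $M\ge1$; the law of $\xi$ is unknown. There is an algorithm running in time $\poly(d)\cdot(kM/\eps)^{O(k^3)}$ that returns $h$ with $\E[(h(x)-f(x))^2]\le\eps$.
\end{enumerate}
\end{theorem}

By \cite{DKMR22}, we cannot expect a distribution-free polynomial-time approximation scheme (PTAS) for the square loss. There is one, however, for the largest residual.

\begin{theorem}\label{thm:ptas}
Let $\D$ be any distribution on $\R^d\times\R$. Given $\tau>0$ and $\eta\in(0,1]$, there is an algorithm with sample complexity and running time $\poly((d+2)^\Delta,1/\eps)$, where $\Delta=O(k\log^2(2k/\eta))$, that returns $h$ with
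\[
\Pr\big[|h(x)-y|>(1+\eta)\tau\big]\ \le\ 18(d+2)^\Delta\cdot\inf_{f\in\M_k}\Pr\big[|f(x)-y|>\tau\big]+\eps .
\]
In particular, if some $f\in\M_k$ fits all labels within $\tau$, then $h$ fits all but an $\eps$ fraction of them within $(1+\eta)\tau$.
\end{theorem}

Finally, we give evidence in the statistical query (SQ) model~\cite{Kea98} that both exponents in Theorem~\ref{thm:square} are nearly right.

\begin{theorem}\label{thm:lower}
Fix integers $k\ge2$ and $\lambda\ge1$, and let $L=\ln(2\lambda k)$. For infinitely many $d$ there is a family of distributions on $\{0,1\}^d\times\{0,1\}$ with the following properties. Each is fit by a sum of $k$ ReLUs, which also lies in $\M_{k+1}$, with square loss at most $2d^{-k/(\lambda L)}$, and with loss zero if $\lambda=1$. Any SQ algorithm that reaches square loss $1/8$ on the family needs $d^{\Omega(\lambda k/L)}$ queries or tolerance $d^{-\Omega(\lambda k/L)}$.
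\end{theorem}

Taking $\lambda=1$ gives SQ complexity $d^{\Omega(k/\log k)}$ without any noise. Taking $\lambda=\Theta(\log k)$ shows that SQ algorithms of complexity $d^{O(k)}$ have approximation ratio $d^{\Omega(k/\log^2k)}$. The hard instances are parities, so this bound is specific to the SQ model.

Our results do not cover non-convex networks, and there is a known barrier to doing so. For integers $a,b$,
\[
\max\{0,1-a,1-b\}-\max\{0,-a,-b\}=\mathbf 1[a\le0\text{ or }b\le0].
\]
Extending Theorem~\ref{thm:square} to differences of two functions in $\M_3$ would thus give a polynomial-time distribution-free learner for intersections of two halfspaces. This is a long-standing open problem; see \cite{KS08,APS26}.

\subsection{Our Approach}

Write $f=\max_i a_i$, where the $a_i$ are affine. Then $f(x)$ is the largest root in $t$ of
\[
P_f(x,t):=\prod_{i=1}^k\big(t-a_i(x)\big).
\]
It is natural to search over all polynomials $P(x,t)$ of degree $k$ that are monic in $t$. Asking $P$ to vanish on the data is a classical way to fit a union of hyperplanes~\cite{ALRS98,VMS05}. With noise, however, we can only ask that $P(x,y)$ be small. Under an arbitrary distribution, such a $P$ may be far from every product of linear forms. It gives a list of $k$ candidate labels, some of which may be spurious and larger than the true one. We get past this in three steps.

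\begin{itemize}
\item We do not factor $P$. We predict the smallest $t$ at which $P(x,\cdot)$ and all its derivatives are nonnegative. This is Newton's upper bound on the real roots. It is defined for every monic polynomial, and it equals $f(x)$ when $P=P_f$.

\item This prediction can be confined from both sides by linear inequalities. An upper bound $t$ is certified by the signs of the derivatives at $t$. A lower bound is certified by one more inequality, which says that the Newton step $P/\partial_tP$ at the same point is short. The polynomial $P_f$ satisfies these inequalities on every example with a small residual, no matter how close its roots are to each other.

\item Certifying most examples is therefore a convex problem. We solve it by sampling for Theorem~\ref{thm:square}, and by minimizing a hinge loss for Theorem~\ref{thm:bounded}. We do this once for each dyadic size of the residual and then merge the predictions.
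\end{itemize}

Independent noise may be much larger than the accuracy we want, so it needs one more idea. From noisy labels we can estimate low-degree polynomials in the clean label $f(x)$, but the gradient of a hinge loss is not such a polynomial. We first learn the list of $k$ candidates, which requires only polynomials. On a list of length $k$, any smooth function agrees with a polynomial of degree less than $k$. This lets us simulate gradient descent on the clean labels.

The certificate loses a factor of about $2k$ in the residual. To reach $1+\eta$, we use it only to localize the label, and we decide inside the resulting window with a second polynomial. This follows the plan of \cite{DGKKS20}, except that we localize in the label instead of the input. The second polynomial comes from a rational approximation of a step function, in the manner of \cite{New64,BRS95}. Its degree does not depend on the weights, because inside the window no affine piece can exceed the threshold by more than $O(k\tau)$.

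\subsection{Prior and Related Work}

The closest distribution-free results are the kernel methods of \cite{GKKT17,GK19}. They cover bounded networks with weights of either sign, and \cite{GKKT17} achieves error $\opt+\eps$. For ReLU hidden units their running time is exponential in $1/\eps$. Theorem~\ref{thm:bounded} makes the time polynomial for convex networks, with a weaker dependence on $\opt$ in the agnostic case. For a maximum of $k$ nonnegative linear functions on the cube, \cite{BCIW12} use power sums to predict within a factor $k^\eta$ in time $d^{O(1/\eta)}$ from exact labels. Corollary~\ref{cor:coarse} predicts such functions exactly, on all but an $\eps$ fraction of inputs, in time $\poly(d^k,1/\eps)$. Rational approximation gives quasi-polynomial algorithms for intersections of halfspaces with a margin~\cite{KS08}.

Much more is known for structured marginals. Under Gaussian inputs, \cite{GPGR22} estimate the parameters of max-affine functions, and \cite{CKM21} learn deep networks in time exponential in the size and in $1/\eps$. Positive sums of bias-free ReLUs were recently shown to be learnable in fully polynomial time under Gaussian inputs~\cite{DDWZ26,Zhe26}, with an agnostic ratio polynomial in the width and in $\log(1/\eps)$~\cite{Zhe26}. Quasi-polynomial approximation schemes for Boolean multi-index models are known under log-concave and Gaussian-smooth marginals~\cite{DKM26,DIKM26}. All of these algorithms use the structure of the marginal, and they are incomparable with ours.

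Several of our tools are borrowed. The signs of derivatives are the usual description of a hyperbolicity cone~\cite{Ren06}. Lemma~\ref{lem:sample} combines the subsampling method of Kearns and Li~\cite{KL93} with the leave-one-out bound of Calafiore and Campi~\cite{CC05}. Lemma~\ref{lem:merge} is a form of Lepski's method~\cite{Lep90}. Interpolation on a short list is used to compare mixtures through their moments in \cite{WY20}. Our lower bound represents a parity on a window by low-degree polynomials, as in \cite{Dan16}, and divides the window among $k$ units, as in \cite{Tie24}.

\section{Preliminaries}

\paragraph{Notation.} We write $[k]=\{1,\dots,k\}$ and $u_+=\relu(u)=\max\{u,0\}$. All norms of vectors and tensors are Euclidean. For a polynomial $p(t)$, let $p_j=p^{(j)}/j!$, so that $p(t+u)=\sum_jp_j(t)u^j$. For a polynomial $P(x,t)$, the notation $P_j$ refers to derivatives in $t$. Throughout, $0<\eps\le1/2$.

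\paragraph{Learning Model.} The learner receives i.i.d.\ samples from $\D$ and outputs an efficiently computable function $h$. Its square loss is $L_\D(h):=\E_\D[(h(x)-y)^2]$. Theorems~\ref{thm:square} and~\ref{thm:ptas} solve convex quadratic programs, so their running times include a polynomial factor in the bit length of the input. Theorem~\ref{thm:bounded} counts arithmetic operations and root computations for univariate polynomials.

\paragraph{Problem Setup.} Let $\Pk$ be the set of polynomials $P(x,t)$ of total degree at most $k$ in which $t^k$ has coefficient one. Such a polynomial has at most $(d+2)^k$ coefficients. For $f=\max_ia_i\in\M_k$, the product $P_f$ lies in $\Pk$. We use the standard guarantee for projected stochastic gradient descent (SGD).

\begin{fact}\label{fact:sgd}
Let $F$ be convex on the ball of radius $R$ around the origin. Suppose that at each point we can draw a vector $g$ with $\E\|g\|^2\le G^2$ whose mean is within distance $b$ of a subgradient of $F$. Then the average $\bar\theta$ of $T$ projected SGD iterates satisfies $\E F(\bar\theta)\le\min F+RG/\sqrt T+2Rb$.
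\end{fact}

\paragraph{Organization.} Section~\ref{sec:cert} introduces the certificate. Section~\ref{sec:suffices} turns certificates into predictors. Section~\ref{sec:square} treats the square loss, and Section~\ref{sec:ptas} gives the PTAS. The remaining proofs are in the appendix.

\section{Certifying Labels via Linear Inequalities}\label{sec:cert}

\begin{definition}[Readout]
For a monic real polynomial $p$ of degree $k$, let
\[
\rd(p):=\min\{t\in\R:\ p_j(t)\ge0\text{ for all }0\le j<k\}.
\]
For $P\in\Pk$, let $h_P(x):=\rd(P(x,\cdot))$.
\end{definition}

The set in this definition is closed, and it contains all large $t$. It is bounded below because $p_{k-1}$ is affine with slope $k$. By Taylor expansion, it contains $t+u$ for all $u\ge0$ whenever it contains $t$. So the minimum exists and can be computed to any precision by bisection.

\begin{lemma}[Certificate]\label{lem:cert}
Let $p$ be a monic real polynomial of degree $k$, let $t\in\R$ and $\beta\ge0$, and consider the inequalities
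\begin{equation}\label{eq:cert}
p_j(t)\ge0\quad(0\le j<k),\qquad\qquad p_0(t)\le\beta\,p_1(t).
\end{equation}
\begin{enumerate}
\item[(i)] If \eqref{eq:cert} holds, then $t-k\beta\le\rd(p)\le t$.
\item[(ii)] If $p$ has real roots $a_1,\dots,a_k$ and $0\le t-\max_ia_i\le\beta$, then \eqref{eq:cert} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), the upper bound is immediate. Let $u=t-\rd(p)$, and assume that $u>0$. The numbers $c_j=p_j(\rd(p))$ are nonnegative and $c_k=1$. Hence $p'(t)=\sum_jjc_ju^{j-1}>0$, and
\[
u\,p'(t)=\sum_{j}j\,c_ju^j\le k\sum_jc_ju^j=k\,p(t)\le k\beta\,p'(t).
\]
Dividing by $p'(t)$ gives $u\le k\beta$.

For (ii), put $g_i=t-a_i\ge0$ and order the roots so that $g_1\le\beta$. The number $p_j(t)$ is the elementary symmetric polynomial of degree $k-j$ in the $g_i$, so it is nonnegative. Also $p_0(t)=g_1\prod_{i>1}g_i\le\beta\prod_{i>1}g_i\le\beta p_1(t)$.
\end{proof}

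Part (i) does not require $p$ to have real roots. This is what allows us to optimize over all of $\Pk$. For $\tau\ge0$, we say that $P\in\Pk$ \emph{$\tau$-certifies} the example $(x,y)$ if $p=P(x,\cdot)$ satisfies \eqref{eq:cert} with $t=y+\tau$ and $\beta=2\tau$. For a fixed example, these are $k+1$ linear inequalities in the coefficients of $P$. Lemma~\ref{lem:cert} gives the following.

\begin{corollary}\label{cor:cert}
If $f\in\M_k$ and $|f(x)-y|\le\tau$, then $P_f$ $\tau$-certifies $(x,y)$. If any $P\in\Pk$ $\tau$-certifies $(x,y)$, then $|h_P(x)-y|\le(2k-1)\tau$.
\end{corollary}

\section{Certifying Most Labels Suffices for Approximate Learning}\label{sec:suffices}

Examples with large residuals can make the system of inequalities infeasible. The next lemma, proved in Appendix~\ref{app:sample}, handles them at the cost of a factor equal to the number of variables.

\begin{lemma}\label{lem:sample}
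Suppose each example $z$ determines a polyhedron $K_z\subseteq\R^N$, given by explicit inequalities. Fix $\theta^*\in\R^N$ and let $\alpha=\Pr_z[\theta^*\notin K_z]$. There is an algorithm that does not know $\theta^*$ or $\alpha$, uses $\poly(N,1/\eps,\log(1/\delta))$ examples and convex quadratic programs, and with probability $1-\delta$ returns $\theta$ with
\[
\Pr_z[\theta\notin K_z]\le9N\alpha+\eps .
\]
\end{lemma}

We apply it with $K_z$ equal to the set of polynomials that $\tau$-certify $z$.

\begin{corollary}\label{cor:coarse}
Fix $f\in\M_k$. Given $\tau\ge0$, in time $\poly((d+2)^k,1/\eps,\log(1/\delta))$ we can find $P\in\Pk$ such that, with probability $1-\delta$,
\[
\Pr\big[|h_P(x)-y|>(2k-1)\tau\big]\le9(d+2)^k\Pr\big[|f(x)-y|>\tau\big]+\eps .
\]
\end{corollary}

A small $\tau$ gives a precise predictor that may fail often, and a large $\tau$ gives a rough predictor that rarely fails. The next lemma merges them.

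\begin{lemma}[Merging scales]\label{lem:merge}
Assume $|y|\le1$. Let $c\ge1$ and $\tau_j=2^{-j}$. Given hypotheses $h_1,\dots,h_J$, put $\pi_j=\Pr[|h_j(x)-y|>c\tau_j]$. From $c$ and the $h_j$ we can build a hypothesis $h$ such that, for every $0\le i\le J$,
\[
L_\D(h)\le64c^2\Big(\tau_i^2+\sum_{j=1}^i\tau_j^2\pi_j\Big).
\]
\end{lemma}

\begin{proof}
Put $g_0=h_0=0$. Let $g_j(x)$ be the point closest to $h_j(x)$ among those within $3c\tau_j$ of $g_{j-1}(x)$. We output $h=g_J$.

Fix an example, and call $j$ accurate if $|h_j(x)-y|\le c\tau_j$. The index $0$ is always accurate. If $l-1$ and $l$ are both accurate, then $|h_l(x)-h_{l-1}(x)|\le3c\tau_l$. So if $0,\dots,j-1$ are all accurate, induction gives $g_{j-1}(x)=h_{j-1}(x)$, and
\[
|h(x)-y|\le c\tau_{j-1}+\sum_{l\ge j}3c\tau_l\le8c\tau_j .
\]
Apply this with $j$ equal to the first inaccurate index if that index is at most $i$, and with $j=i+1$ otherwise. Then square and take expectations.
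\end{proof}

\section{Approximation Algorithms for the Square Loss}\label{sec:square}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
Let $N=(d+2)^k$ and $\eps'=\eps/(Ck^2)$ for a large constant $C$. Fix $f\in\M_k$ with $L_\D(f)\le\opt+\eps'/N$, and let $J$ be the least integer with $\tau_J^2\le\eps'$. For each $j\in[J]$, apply Corollary~\ref{cor:coarse} with parameters $\tau_j$, $\eps'$ and $\delta=1/(10J)$. Merge the results by Lemma~\ref{lem:merge} with $c=2k$. For every real $u$ we have $\sum_j\tau_j^2\,\mathbf 1[|u|>\tau_j]\le\frac43u^2$. Taking $i=J$, we obtain
\[
L_\D(h)\le256k^2\big(2\eps'+12N\,L_\D(f)\big)\le O(k^2N)\cdot\opt+\eps .\qedhere
\]
\end{proof}

\paragraph{A Convex Surrogate Loss.} We now assume that $\|x\|\le1$ and parametrize
\[
P^\theta(x,t):=t^k+\sum_{j=1}^k\iprod{\theta_j,x^{\otimes j}}\,t^{k-j},\qquad\theta=(\theta_1,\dots,\theta_k).
\]
For $f\in\M_k^1$ we have $P_f=P^{\theta^f}$, where $\theta^f_j=(-1)^j\sum_{|S|=j}\bigotimes_{i\in S}w_i$. Thus $\|\theta^f\|\le2^k$.

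Fix $0<\tau\le1$. For a label $y\in[-1,1]$, put $t=y+2\tau$ and define
\[
m_j:=\tau^jP^\theta_j(x,t)\quad(0\le j<k),\qquad m_k:=4\tau P_1^\theta(x,t)-P_0^\theta(x,t).
\]
The surrogate loss and its smooth version are
\[
\ell_\tau(\theta;x,y):=\sum_{j=0}^k(\tau^k-m_j)_+,\qquad\qquad
\tilde\ell_\tau(\theta;x,y):=\sum_{j=0}^k(\tau^k-m_j)_+^2 .
\]
Each $m_j$ is affine in $\theta$, so both losses are convex. Since $t\in[-1,3]$, on the ball $\|\theta\|\le2^k$ the quantities $m_j$ and $\nabla_\theta m_j$, and their derivatives in $y$, are bounded by $2^{O(k)}$.

\begin{lemma}\label{lem:surrogate}
There is an absolute constant $C_0$ such that, for $\|x\|\le1$ and $|y|\le1$:
\begin{enumerate}
\item[(i)] if $|h_{P^\theta}(x)-y|>4k\tau$, then $\ell_\tau(\theta;x,y)\ge\tau^k$ and $\tilde\ell_\tau(\theta;x,y)\ge\tau^{2k}$;
\item[(ii)] for $f\in\M^1_k$ we have $\ell_\tau(\theta^f;x,y)\le C_0^k\,(|f(x)-y|-\tau)_+\le C_0^k\,(f(x)-y)^2/\tau$.
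\end{enumerate}
\end{lemma}

\begin{proof}
If all $m_j$ are nonnegative, then \eqref{eq:cert} holds with $t=y+2\tau$ and $\beta=4\tau$, so $|h_{P^\theta}(x)-y|\le4k\tau$. This proves (i).

For (ii), suppose first that $|f(x)-y|\le\tau$. Then all the gaps $t-\iprod{w_i,x}$ are at least $\tau$, and the smallest is at most $3\tau$. Write $p=P_f(x,\cdot)$. The first property gives $p_j(t)\ge\tau^{k-j}$. The second gives $p_0(t)\le3\tau p_1(t)$, by Lemma~\ref{lem:cert}(ii). Hence every $m_j$ is at least $\tau^k$, and the loss is zero. The general case follows because the loss is $2^{O(k)}$-Lipschitz in $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}(a)]
Choose $\eps'$ and $J$ as in the previous proof, and let $B=C_0^k\opt^1$. For each $j\in[J]$, run SGD on $\E[\ell_{\tau_j}]$ over the ball of radius $2^k$, and let $h_j$ be the readout of the result. By Fact~\ref{fact:sgd}, $(k/\eps)^{O(k)}$ steps bring the expected excess loss below $\eps'\tau_j^k$. The iterates are linear combinations of tensor powers of the examples seen so far. Since $\iprod{x^{\otimes l},x'^{\otimes l}}=\iprod{x,x'}^l$, no tensor has to be written out, and the running time is as claimed.

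By Lemma~\ref{lem:surrogate} and Markov's inequality, the failure probabilities for $c=4k$ satisfy $\E[\pi_j]\le B/\tau_j^{k+1}+\eps'$. Let $i\le J$ be the largest index with $\tau_i^{k+1}\ge B$, or $i=0$ if there is none. Then $\tau_i\le\max\{\tau_J,2B^{1/(k+1)}\}$. Because $k\ge2$, we also have $\sum_{j=1}^iB\tau_j^{1-k}\le2\tau_i^2$. Lemma~\ref{lem:merge} now gives
\[
\E[L_\D(h)]\le O(k^2)\big(\tau_i^2+\eps'\big)\le O(k^2)\big((\opt^1)^{2/(k+1)}+\eps'\big).
\]
Markov's inequality over the training sample completes the proof.
\end{proof}

Part (b) uses the smooth loss $\tilde\ell_\tau$, and is proved in Appendix~\ref{app:noise}.

\section{A PTAS for Max-Affine Regression}\label{sec:ptas}

We need a rational function that is large on a positive interval and small on the \emph{whole} negative half-line. It is constructed in Appendix~\ref{app:rational}.

\begin{lemma}\label{lem:rational}
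Let $0<\gamma,\zeta\le1/4$ and $L=\lceil\log_2(1/\gamma)\rceil$. There are polynomials $A,B$ of degree $O(L\log(L/\zeta))$, with $A\ge0$ and $\inf_\R B>0$, such that $R=A/B$ satisfies
\[
R(u)\ge1/\zeta\quad\text{for }u\in[\gamma,1],\qquad\qquad R(u)\le\frac{\zeta}{1+|u|}\quad\text{for }u\le0 .
\]
\end{lemma}

\begin{lemma}[Local comparison]\label{lem:compare}
For every $f\in\M_k$ there is a polynomial $Q_f(x,t)$ of degree at most $\Delta=O(k\log^2(2k/\eta))$ such that
\[
Q_f(x,t)\ge1\ \text{ if }t\ge f(x),\qquad\qquad Q_f(x,t)\le-1\ \text{ if }\eta\tau\le f(x)-t\le7k\tau .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:rational} with $\gamma=\eta/(7k)$ and $\zeta=1/(4k)$. Write $f=\max_ia_i$ and $u_i=(a_i(x)-t)/(7k\tau)$. The expression
\[
\prod_{i=1}^kB(u_i)\cdot\Big(\frac12-\sum_{i=1}^kR(u_i)\Big)
\]
is a polynomial in $(x,t)$ of the stated degree. In the first case all $u_i$ are nonpositive, so the bracket is at least $1/4$. In the second case the largest $u_i$ lies in $[\gamma,1]$. Since $R\ge0$, the bracket is then at most $-1/2$. The product of the $B(u_i)$ is bounded below by a positive constant, so a suitable multiple of this polynomial has both properties.
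\end{proof}

The algorithm searches for a pair $(P,Q)$, where $P\in\Pk$ and $Q(x,t)$ has degree at most $\Delta$. We may assume $\Delta\ge k$. Let $\Gamma=\eta\tau\Z$.

\medskip
\noindent\textbf{Algorithm 1} (PTAS for max-affine regression).
\begin{enumerate}
\item For an example $z=(x,y)$, let $K_z$ be the set of pairs $(P,Q)$ such that $P$ $\tau$-certifies $z$ and
\begin{align*}
Q(x,t)&\ge1&&\text{for all }t\in\Gamma\cap[y+\tau,\ y+6k\tau],\\
Q(x,t)&\le-1&&\text{for all }t\in\Gamma\cap[y-6k\tau,\ y-(1+\eta)\tau].
\end{align*}
\item Run the algorithm of Lemma~\ref{lem:sample} on these polyhedra to obtain $(P,Q)$.
\item On input $x$, let $I(x)=[h_P(x)-2k\tau,\ h_P(x)+4k\tau]$. Output as $h(x)$ the smallest $t\in\Gamma\cap I(x)$ with $Q(x,t)>0$, or $0$ if there is none.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
Each $K_z$ is defined by $O(k/\eta)$ linear inequalities in at most $2(d+2)^\Delta$ variables. If $|f(x)-y|\le\tau$, then $(P_f,Q_f)\in K_z$ by Corollary~\ref{cor:cert} and Lemma~\ref{lem:compare}. We apply Lemma~\ref{lem:sample}, with accuracy $\eps/2$, to an $f$ that nearly attains the infimum. It remains to show that $(P,Q)\in K_z$ implies $|h(x)-y|\le(1+\eta)\tau$.

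For such a pair, $|h_P(x)-y|\le2k\tau$. Therefore
\[
[y,\ y+2k\tau]\subseteq I(x)\subseteq[y-4k\tau,\ y+6k\tau].
\]
By the first inclusion, $I(x)$ contains a point of $\Gamma\cap[y+\tau,y+(1+\eta)\tau]$, and $Q(x,\cdot)$ is positive there. Hence $h(x)\le y+(1+\eta)\tau$. By the second inclusion, $Q(x,t)$ is negative at every $t\in\Gamma\cap I(x)$ with $t\le y-(1+\eta)\tau$. Hence $h(x)>y-(1+\eta)\tau$.
\end{proof}

\begin{remark}\label{rem:width}
For a sum $f=\sum_{i=1}^r\relu(a_i)$, the exponent $k=2^r$ in Theorem~\ref{thm:square} can be replaced by $O(r\log^2(r/\eps))$. Suppose $|y|\le1$ and $|f(x)-y|\le\tau\le1/2$. Then every $a_i(x)$ is at most $2$. Apply Lemma~\ref{lem:rational} with $\gamma=\zeta=\tau/(2r)$. The function $\sigma(u)=uA(u)/(A(u)+B(u))$ is within $\gamma$ of $\relu(u)$ on $(-\infty,1]$, so $2\sum_i\sigma(a_i(x)/2)$ is within $2\tau$ of $y$. This sum is a ratio $U/V$ of polynomials of degree $O(r\log^2(r/\tau))$ with $V\ge1$. We can therefore apply Lemmas~\ref{lem:sample} and~\ref{lem:merge} to the linear inequalities $V(x)\ge1$ and $|U(x)-yV(x)|\le2\tau V(x)$, with the predictor $U/V$. For constant $\eps$, this exponent agrees with Theorem~\ref{thm:lower} up to logarithmic factors.
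\end{remark}

\section{Conclusions}

Convex ReLU networks of constant size can be learned from noisy labels in polynomial time under every distribution. The surrogate loss method, previously tied to a single neuron, extends to them once the hypothesis is read off from a polynomial. For the largest residual, the same relaxation leads to an approximation scheme.

Several questions remain. We do not handle output weights of both signs, so the question of \cite{DGKKS20} is answered here only for nonnegative combinations. For a sum of $r$ ReLUs, we do not know whether time $(d/\eps)^{\poly(r)}$ is possible. We also do not know whether the exponent $2/(k+1)$ in Theorem~\ref{thm:bounded}(a) is optimal, or whether part (b) extends to zero-mean noise whose law depends on $x$.

\appendix

\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

A \emph{trial of size $m$} draws $m$ examples and returns the point of least norm in the intersection of their polyhedra, or $0$ if the intersection is empty. The algorithm runs $O(\log(2/\delta))$ trials for each power of two $m\le9N/\eps$. It estimates the violation probability of every candidate within $\eps/4$ on fresh examples, and it returns the best candidate.

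Call $z$ clean if $\theta^*\in K_z$. Consider $m+1$ clean examples, and let $\theta$ be the point of least norm in the intersection of their polyhedra. By the optimality conditions, $\theta$ is a nonnegative combination of the inward normals of the tight inequalities. By Carath\'eodory's theorem, at most $N$ of these inequalities are needed. Deleting an example that contributes none of them leaves the minimizer unchanged. So at most $N$ of the $m+1$ examples are violated by the solution computed from the other $m$. By symmetry, a trial on $m$ independent clean examples violates a fresh clean example with probability at most $N/(m+1)$.

Let $\alpha'=\max\{\alpha,\eps/(18N)\}$. We may assume that $\alpha'\le1/2$, since otherwise the claim is trivial. One of the sizes tried satisfies $1/(4\alpha')<m\le1/(2\alpha')$. A trial of this size sees only clean examples with probability at least $1/2$. Given that it does, Markov's inequality shows that with probability at least $1/2$ its output violates at most an $8N\alpha'$ fraction of the clean examples. The total violation probability is then at most
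\[
\alpha+8N\alpha'\le9N\alpha'\le9N\alpha+\eps/2 .
\]
Some trial achieves this with probability $1-\delta/2$, and the selection step loses at most $\eps/2$. \qed

\section{Proof of Theorem~\ref{thm:bounded}(b)}\label{app:noise}

The following lemma replaces a Lipschitz function by a polynomial of degree less than $k$ wherever a given monic polynomial is small.

\begin{lemma}\label{lem:interp}
Let $p$ be a monic real polynomial of degree $k$, and let $0<\rho\le1$. Let $G$ be a vector-valued function on $[-1,1]$ that is $\Lambda$-Lipschitz and bounded by $\Lambda$. There is a polynomial $q$ of degree less than $k$, with coefficients of norm at most $k\Lambda(2/\rho)^k$, such that
\[
\|G(s)-q(s)\|\le\Lambda\big(k\rho+\rho^{-k}|p(s)|\big)\qquad\text{for all }s\in[-1,1].
\]
\end{lemma}

\begin{proof}
Extend $G$ to $\R$ by its values at the endpoints. Convolve it $k$ times with the uniform distribution on $[-\rho,\rho]$, and call the result $H$. Then $\|H-G\|\le k\Lambda\rho$ everywhere. The derivative of an average over $[-\rho,\rho]$ is a difference of two values divided by $2\rho$. Hence $H$ is $C^k$, with $\|H^{(j)}\|\le\Lambda\rho^{-j}$ for $j\le k$.

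Let $z_1,\dots,z_k$ be the complex roots of $p$, and let $r_i$ be the point of $[-1,1]$ nearest to $z_i$. For $s\in[-1,1]$ we have $|s-r_i|\le|s-z_i|$. Let $q$ interpolate $H$ at $r_1,\dots,r_k$, with multiplicities. In terms of divided differences,
\[
q(s)=\sum_{j=0}^{k-1}H[r_1,\dots,r_{j+1}]\prod_{i\le j}(s-r_i),\qquad
H(s)-q(s)=H[r_1,\dots,r_k,s]\prod_{i\le k}(s-r_i).
\]
By the Hermite--Genocchi formula, a divided difference of order $j$ has norm at most $\sup\|H^{(j)}\|\le\Lambda\rho^{-j}$. The first identity bounds the coefficients of $q$. The second gives $\|H(s)-q(s)\|\le\Lambda\rho^{-k}|p(s)|$.
\end{proof}

Assume for now that the moments $\mu_j=\E[\xi^j]$, $j\le2k$, are known. Define $A_0=1$ and
\[
A_j(y)=y^j-\sum_{i<j}\binom ji\mu_{j-i}A_i(y).
\]
Induction on $j\le2k$ gives $\E[A_j(y)\mid x]=f(x)^j$ and $\E[A_j(y)^2\mid x]\le(kM)^{O(k)}$. Let $q(s)=\sum_jq_js^j$ have degree at most $2k$, with coefficients that depend on $x$ and have norm at most $W$. Then
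\begin{equation}\label{eq:unbiased}
\sum_jq_jA_j(y)\ \text{ has conditional mean }q(f(x))\text{ and second moment at most }W^2(kM)^{O(k)}.
\end{equation}
Set $\tau=\sqrt\eps/k$ and $\rho=\eps\tau^{2k}2^{-Ck}$, where $C$ is a large constant. Both runs of SGD below take place in the ball of radius $2^k$ and use inner products only, as in part (a).

\paragraph{Step 1: a list of candidates.} The function $\theta\mapsto\E[P^\theta(x,f(x))^2]$ is convex and vanishes at $\theta^f$. The gradient of the integrand is a polynomial in $f(x)$ of degree less than $2k$, with known coefficients of norm $2^{O(k)}$. By \eqref{eq:unbiased} and Fact~\ref{fact:sgd}, $(kM/\rho)^{O(k)}$ steps of SGD give a polynomial $\widehat P\in\Pk$ with
\[
\E\big[\widehat P(x,f(x))^2\big]\le\rho^{2k+2}.
\]
Here the expectation is also over the training sample.

\paragraph{Step 2: descent on the clean labels.} Let $F(\theta)=\E[\tilde\ell_\tau(\theta;x,f(x))]$. By Lemma~\ref{lem:surrogate}(ii), $F(\theta^f)=0$. Given an iterate $\theta$ and a fresh example $(x,y)$, put $G(s)=\nabla_\theta\tilde\ell_\tau(\theta;x,s)$. This function is bounded and Lipschitz on $[-1,1]$ with $\Lambda=2^{O(k)}$. It is piecewise polynomial with $O(k^2)$ pieces, and its values lie in the span of $x,\dots,x^{\otimes k}$. So we can compute the polynomial $q$ of Lemma~\ref{lem:interp} for $p=\widehat P(x,\cdot)$, and use the estimator \eqref{eq:unbiased} as a stochastic gradient of $F$.

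This estimator has second moment $(kM/\rho)^{O(k)}$. For every $\theta$, its bias is at most
\[
\Lambda\big(k\rho+\rho^{-k}\,\E_x|\widehat P(x,f(x))|\big).
\]
By Step 1, the expectation of this bound is at most $\Lambda(k+1)\rho$. Fact~\ref{fact:sgd} shows that $(kM/\rho)^{O(k)}=(kM/\eps)^{O(k^2)}$ steps give $\theta$ with $\E F(\theta)\le\eps\tau^{2k}$. Let $h$ be $h_{P^\theta}$ clipped to $[-1,1]$. By Lemma~\ref{lem:surrogate}(i),
\[
\E[(h(x)-f(x))^2]\le16k^2\tau^2+4\,\E F(\theta)/\tau^{2k}\le20\eps .
\]

\paragraph{Step 3: unknown moments.} Run Steps 1 and 2 for every guess of $(\mu_1,\dots,\mu_{2k})$ in a grid of spacing $\omega$ in $\prod_j[-M^j,M^j]$. On this box the coefficients of the $A_j$ are $(kM)^{O(k)}$-Lipschitz functions of the moments. The nearest guess therefore adds a bias of at most $W\omega(kM)^{O(k)}$ in \eqref{eq:unbiased}. For $\omega=(\eps/(kM))^{C'k^2}$, with $C'$ a large constant, this changes the bounds above by at most a constant factor. By Markov's inequality, that run has error $O(\eps)$ with probability $19/20$.

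There are $(kM/\eps)^{O(k^3)}$ guesses. For each resulting hypothesis, $h(x)^2-2h(x)y$ has mean $\E[(h-f)^2]-\E[f^2]$ and variance $O(M^2)$. By Chebyshev's inequality and a union bound, $(kM/\eps)^{O(k^3)}$ fresh examples estimate all these means within $\eps$ with probability $19/20$. The hypothesis with the smallest estimate has error $O(\eps)$. Rescaling $\eps$ completes the proof. \qed

\section{Proof of Lemma~\ref{lem:rational}}\label{app:rational}

For $s\in\{1,1/2,\dots,2^{1-L}\}$, let $b_s(u)=s^2/(s^2+4(u-s)^2)$. For a positive integer $n$, put
\[
R(u)=\sum_s\big(3b_s(u)\big)^n,\qquad B(u)=\prod_s\big(s^2+4(u-s)^2\big)^n,\qquad A=RB .
\]
Then $A$ and $B$ are polynomials of degree at most $2nL$, with $A\ge0$ and $\inf B>0$. The intervals $[s/2,s]$ cover $[\gamma,1]$, and $b_s\ge1/2$ on $[s/2,s]$. Hence $R\ge(3/2)^n$ on $[\gamma,1]$.

For $u\le0$ we have $b_s(u)\le1/5$ and $|u|b_s(u)\le|u|s^2/(s^2+4u^2)\le1/4$. Therefore $(1+|u|)R(u)\le\frac32L(3/5)^{n-1}$. Both claims follow with $n=O(\log(L/\zeta))$. \qed

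\section{Proof of Theorem~\ref{thm:lower}}

For a positive integer $q$, put $n=\lambda kq$ and $d=(2\lambda k)^{2q}$, so that $\ln d=2qL$. Let $z$ be uniform on $\{0,1\}^n$. There are at most $(en/(2q))^{2q}\le d$ multilinear monomials in $z$ of degree at most $2q$. Let $x$ list their values, padded with zeros. For $S\subseteq[n]$, put $s=\sum_{i\in S}z_i$ and $y=s\bmod2$. This gives one distribution for each $S$.

At most $kq$ odd integers lie at distance less than $kq$ from $|S|/2$. Divide them into groups $W_1,\dots,W_k$ of size at most $q$, and let
\[
a_j=1-\prod_{t\in W_j}(s-t)^2 .
\]
Each $a_j$ is a linear function of $x$. It equals $1$ if $s\in W_j$, and it is nonpositive otherwise. Thus $f=\sum_j\relu(a_j)=\max\{0,a_1,\dots,a_k\}$ takes values in $\{0,1\}$ and equals $y$ whenever $|s-|S|/2|<kq$. This always holds if $\lambda=1$. In general, Hoeffding's inequality gives
\[
L_\D(f)\le2e^{-2k^2q^2/n}=2d^{-k/(\lambda L)} .
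\]

The rest is the usual argument for parities. Answer each query $\phi(x,y)\in[-1,1]$ as if $y$ were an independent uniform bit. For the set $S$, the error of this answer is, up to sign, the Fourier coefficient at $S$ of $(\phi(x,1)-\phi(x,0))/2$, viewed as a function of $z$. By Parseval's identity, it exceeds $2^{-n/3}$ for at most $2^{2n/3}$ sets. Next, clip the hypothesis to $[0,1]$. Square loss at most $1/8$ then implies $\E[(2h-1)(2y-1)]\ge1/4$, which a fixed $h$ satisfies for at most $16$ sets. For a uniformly random $S$, an algorithm that makes $T$ queries of tolerance at least $2^{-n/3}$ therefore succeeds with probability at most $T2^{-n/3}+16\cdot2^{-n}$. Since $2^{n/3}=d^{\Omega(\lambda k/L)}$, the theorem follows. \qed

\end{document}
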